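# The Breakdown Point of Byzantine-Robust Distributed Online Learning: Every Adversarial Source Halves It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Byzantine attacks, distributed online gradient descent has linear regret on the uniform average of the honest losses. This obstruction already exists for static losses, where the standard remedy is to accept another convex combination. We determine exactly when that remedy survives a changing environment. Suppose each honest loss is a fixed, unknown mixture of $k$ adversarial loss sequences. Then, in every dimension, sublinear regret on a time-invariant combination of honest losses is possible if and only if the Byzantine fraction satisfies $\alpha<2^{-k}$. In hindsight, $\alpha<1/(k+1)$ suffices. Below the threshold, a new aggregation rule reproduces an attack-free run exactly and gives $\mathcal O(\sqrt T)$ or $\mathcal O(\log T)$ regret. At or above it, every algorithm can be made to lose linearly to a single fixed decision for all honest participants at once, and we find the tight order of this loss. The threshold is unchanged by sampling noise. For arbitrarily heterogeneous losses on $\mathbb R^d$ with $m$ stationary epochs, the threshold is exactly $(d+1)^{-m}$. In both models we also find the exact number of honest participants that can be served.

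## I. Introduction

An online learner commits to each decision before seeing the loss, and is judged by its regret against the best fixed decision. In the distributed version, participants hold the losses and a server makes the decisions. Some participants may be Byzantine and report whatever they like.

Dong, Wu, Ling and Tian [1] asked whether sublinear regret is possible when the environment and some participants are both adversarial. They proved that gradient descent with robust aggregation has linear regret, and that momentum restores sublinear regret if all honest losses are i.i.d. They attributed the negative result to the two adversaries acting together, and left the non-i.i.d. case open.

Their counterexample, however, has losses that never change. What it shows is that the *uniform* honest average cannot be identified. In static optimization this is handled by minimizing some other convex combination of the honest losses, with weights as even as possible [3]. Sahoo, Gokhale and Kalaimani [2] brought this relaxation online, but their weights change at every step, so the guarantee does not control any participant's cumulative loss. They posed time-invariant weights as an open direction. Both works lead to one question: *How many Byzantine participants can a server tolerate in an adversarial environment, if it must have sublinear regret on a fixed combination of the honest losses?*

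We answer it exactly. If the honest losses are mixtures of $k$ adversarial sources, the breakdown point is $2^{-k}$. From that point on, the relaxation gains only a constant factor. For strongly convex losses, the regret of even the best-served honest participant has the same order as the best upper bound of [1] for the uniform average. This failure needs both adversaries, because a server that sees the whole sequence in advance tolerates any fraction below $1/(k+1)$.

Below the breakdown point, the attack can do no more than reweight the honest participants. We construct an aggregation rule with memory whose outputs, at all steps, equal one and the same weighted average of honest gradients. We also treat unrestricted heterogeneity, where each change of the environment divides the breakdown point by $d+1$.

Section II reviews earlier work and Section III sets up the problem. Sections IV and V give the lower and upper bounds for adversarial sources. Section VI treats piecewise stationary environments, and Section VII concludes. Proofs are in the appendices.

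## II. Related Works

For static heterogeneous losses, an error floor on the uniform honest average is unavoidable [3], [4] unless the losses are redundant [5]. Tight error bounds and a breakdown point of $1/(2+B^2)$ under $(G,B)$-gradient dissimilarity are given in [6], and this theory is developed further in [7], [8]. Those lower bounds concern the uniform average and do not exclude optimality for other honest weights.

For static scalar problems with $b$ Byzantine participants out of $n$, Su and Vaidya [3] show that $n-2b$ honest weights, and no more, can be kept away from zero. In $\mathbb R^d$, the condition $n>(d+1)b$ is familiar from Byzantine vector consensus [9]. The one-epoch case of our Theorem 4 corresponds to these results.

The closest online works are [1] and [2]. Our weakest benchmark is a Pareto regret of the kind used in multi-objective online learning [10]. Other best-in-hindsight benchmarks for several objectives are known to be unattainable [11], [12]. The mixture model is common in federated learning [13], although we let its components vary adversarially.

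Several ingredients have precedents. Removing participants on the basis of their history appears in [14]. Error-correcting codes are used in [15], where the server designs the redundancy. Our rule has to learn an unknown code while under attack. Lemma 1 adapts the Helly proof of the centerpoint theorem. Its repeated scalar use is a finite analogue of the Yao–Yao center [16], whose leading coordinates depend only on the leading coordinates of the data [17].

Table I summarizes the comparison.

**Table I. Guarantees for heterogeneous honest losses**

| Environment | Honest weights | Result |
|---|---|---|
| Adversarial [1] | uniform | linear regret for robust gradient descent |
| Adversarial, scalar, networked [2] | time-varying | $\mathcal O(\log^2T)$ regret |
| Static, scalar [3] | fixed | $n-2b$ weights bounded away from zero |
| $k$ adversarial sources (Theorems 1–3) | fixed, at most $1/s$ | sublinear iff $\alpha<2^{-k}$ and $s\le n-(2^k-1)b$ |
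| $m$ stationary epochs (Theorem 4) | fixed, at most $1/s$ | sublinear iff $s\le n-(d+1)^mb$ |

## III. Problem Statement

A server works with a set $\mathcal N$ of $n$ participants. It consists of an unknown, fixed honest set $\mathcal H$ of size $h\ge1$ and a Byzantine set $\mathcal B$ of size $b\ge1$. Let $\alpha=b/n$.

At step $t$ the server announces $w_t\in\mathcal W\subseteq\mathbb R^d$. The environment, which may look at $w_1,\dots,w_t$, gives each honest participant $j$ a loss $f_t^j$. All participants then send messages. Byzantine messages are arbitrary and may be coordinated with the environment. Algorithms may be randomized and may know $T$, $b$ and the model parameters.

**Assumption 1 (Convex losses).** Unless stated otherwise, $\mathcal W$ is convex and compact, has diameter $D$, and contains the origin in its interior. Honest losses belong to the class $\mathcal F$ of convex, continuously differentiable functions on $\mathbb R^d$ whose gradients have norm at most $G$ on $\mathcal W$.

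The regret of participant $j$ against $w$ is
$$r_T^j(w):=\sum_{t=1}^T\big(f_t^j(w_t)-f_t^j(w)\big).$$
Let $\mathcal P_s:=\{p\in\mathbb R^n: 0\le p_j\le 1/s,\ \sum_jp_j=1\}$.

**Definition 1 ($s$-regret).** For $s\in\{1,\dots,h\}$,
$$R_T^{[s]}:=\min_{p\in\mathcal P_s,\ p|_{\mathcal B}=0}\ \sup_{w\in\mathcal W}\sum_{j\in\mathcal H}p_jr_T^j(w)=\sup_{w\in\mathcal W}\ \min_{\mathcal S\subseteq\mathcal H,\ |\mathcal S|=s}\frac1s\sum_{j\in\mathcal S}r_T^j(w).\tag{1}$$
A class of environments *admits sublinear $s$-regret* if some algorithm has $\mathbb E\max\{R_T^{[s]},0\}=o(T)$, uniformly over the class and over all attacks.

The equality in (1) is the minimax theorem. The parameter $s$ is the number of honest participants served, and $R_T^{[s]}$ is nondecreasing in $s$. At one end, $R_T^{[h]}$ is the adversarial regret of [1]. At the other, $R_T^{[1]}$ is positive only if some fixed decision beats the server for *every* honest participant.

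**Assumption 2 ($k$ adversarial sources).** There are fixed probability vectors $\pi^j\in\mathbb R^k$, $j\in\mathcal H$, such that
$$f_t^j=\sum_{i=1}^k\pi_i^j\ell_{t,i},$$
where the environment chooses $\ell_{t,1},\dots,\ell_{t,k}\in\mathcal F$ freely at every step. The server knows neither the $\pi^j$ nor the $\ell_{t,i}$.

For instance, the participants may serve $k$ user populations in different proportions, while the behavior of each population changes arbitrarily.

**Remark 1 (Hindsight).** A server that receives all cumulative losses in advance needs only $\alpha<1/(k+1)$ to get $R_T^{[1]}\le0$. It selects $h$ reports that lie in an affine space of dimension at most $k-1$, as the honest reports do. Since $h>kb$, Helly's theorem gives a function that remains in their convex hull after any $b$ of them are deleted. This function is a convex combination of honest losses, and the server plays its minimizer.

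## IV. Linear Regret Bounds for All Algorithms

The following bounds hold whatever the honest participants are asked to send, including their entire loss functions.

**Theorem 1.** Let $T\ge2k$. For every algorithm, each of the following bounds is forced by some environment with $k$ sources and some attack.

(a) If $\alpha\ge2^{-k}$, then with linear losses,
$$\mathbb E R_T^{[1]}\ge\frac{\alpha GDT}{192}.$$

(b) Let $\alpha\ge2^{-k}$ and $\mu,\sigma>0$. In place of Assumption 1, let $\mathcal W$ be any convex set containing a segment of length $\alpha\sigma/(48\mu)$, such as $\mathbb R^d$. Then
$$\mathbb E R_T^{[1]}\ge\frac{\alpha^2\sigma^2T}{18432\,\mu},$$
with quadratic losses that have Hessian $\mu I$ and whose gradients differ between participants by at most $\sigma$.

(c) If $s>n-(2^k-1)b$, then with linear losses,
$$\mathbb E R_T^{[s]}\ge\frac{GDT}{16k^24^ks}.$$

The proof is in Appendix A. A loss term common to all participants penalizes the server for leaving a moving comparator. Each move of the comparator then transfers regret among the participants like a fair bet. The environment doubles its stakes until all negative regret is concentrated on $b$ participants.

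**Example 1.** Take $n=4$, $b=1$ and $k=2$. Up to scale and a common term of mean zero, the first bet produces the regret vector $\pm(1,1,-1,-1)$. Suppose the sign is positive. The second bet adds $\pm(0,0,2,-2)$, giving $(1,1,1,-3)$ or $(1,1,-3,1)$. The signs are drawn in advance, and the participant who will end at $-3$ is the Byzantine one. The three honest participants follow only two sources, and all three have linear regret. By Remark 1, this problem is solvable in hindsight.

The linear terms in (a) and (b) are tight up to absolute constants for every $s$ when $2^{-k}\le\alpha<1/2$.

For (a), clip the reported gradients to norm $G$ and average them. The result is within $2\alpha G$ of the honest mean, so projected gradient descent has $R_T^{[h]}\le\frac32GD\sqrt T+2\alpha GDT$.

For (b), take $\mathcal W=\mathbb R^d$. Theorem 1 of [1] assumes smooth, $\mu$-strongly convex losses, gradient deviation at most $\sigma$, and bounded mean gradients at the best solution. Our losses satisfy these assumptions. That theorem gives
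$$R_T^{[h]}\le\mathcal O(\sqrt T)+\frac2\mu C_\alpha^2\sigma^2T$$
for any rule whose output is within $C_\alpha\zeta$ of the honest mean, where $\zeta$ is the largest honest deviation. Now average the $h$ messages of smallest diameter [18]. The selected set and the honest set intersect, and both have diameter at most $2\zeta$. Hence $C_\alpha\le4b/h\le8\alpha$, which matches (b).

## V. Sublinear Regret Bounds of Consistent Aggregation

The server cannot fix its weights in advance, since they might fall on Byzantine participants. Our rule instead maintains a set of weight vectors, each of which explains all of its past outputs.

**Definition 2 (Resilient set).** For an integer $q\ge0$, a compact convex set $P\subseteq\mathcal P_s$ is *$q$-resilient* if, for every $\mathcal E\subseteq\mathcal N$ with $|\mathcal E|\le q$, some $p\in P$ vanishes on $\mathcal E$.

The set $\mathcal P_s$ is $(n-s)$-resilient. If $P$ is $q$-resilient and $|\mathcal C|\le q$, then $\{p\in P:p|_{\mathcal C}=0\}$ is $(q-|\mathcal C|)$-resilient. So removing participants has an additive cost. The next lemma shows that committing to an output has a multiplicative cost.

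**Lemma 1.** Let $P$ be $q$-resilient.

(a) For every $y\in\mathbb R^n$ there is $\hat y\in\mathbb R$ such that $\{p\in P:\langle p,y\rangle=\hat y\}$ is $\lfloor q/2\rfloor$-resilient.

(b) For all $F^1,\dots,F^n\in\mathcal F$ there is $w\in\mathcal W$ such that $\{p\in P:w\in\arg\min_{\mathcal W}\sum_jp_jF^j\}$ is $\lfloor q/(d+1)\rfloor$-resilient.

Each honest participant sends only $z_t^j=\nabla f_t^j(w_t)$. The server processes the messages one coordinate at a time. We call $y=(z_t^1[i],\dots,z_t^n[i])$ a *column*.

**Consistent aggregation.** The state consists of an active set $\mathcal A$, a subspace $V\subseteq\mathbb R^{\mathcal A}$, a weight set $P$ and an integer $\kappa$. Initially $\mathcal A=\mathcal N$, $V=\operatorname{span}\{\mathbf 1\}$, $P=\mathcal P_s$ and $\kappa=2^kb$. For each column $y$:

1. Find a smallest $\mathcal C\subseteq\mathcal A$, possibly empty, such that $y$ agrees on $\mathcal A\setminus\mathcal C$ with a vector of $V$.
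2. If $|\mathcal C|\le\kappa/2$, *remove*: delete $\mathcal C$ from $\mathcal A$, restrict $V$ to the remaining coordinates, impose $p|_{\mathcal C}=0$ on $P$, and decrease $\kappa$ by $|\mathcal C|$.
3. Otherwise, *commit*: add $y|_{\mathcal A}$ to the span $V$, replace $P$ by the set in Lemma 1(a) for $q=\kappa-b$, and replace $\kappa$ by $\lfloor\kappa/2\rfloor$.
4. Output $\langle p,y\rangle$ for any $p\in P$.

The server stacks the $d$ outputs of step $t$ into a vector $g_t$ and sets $w_{t+1}=\Pi_{\mathcal W}(w_t-\eta_tg_t)$.

**Theorem 2.** Suppose that
$$\alpha<2^{-k}\qquad\text{and}\qquad s\le n-(2^k-1)b.\tag{2}$$

(a) Suppose the restrictions of all columns to $\mathcal H$ lie in a subspace $\mathcal U\subseteq\mathbb R^{\mathcal H}$ with $\mathbf 1\in\mathcal U$ and $\dim\mathcal U\le k$. Then the rule is well defined, and its state changes at most $b+k-1$ times. The final set $P$ contains a vector $p^*$ that vanishes on $\mathcal B$, and every output equals $\langle p^*,y\rangle$.

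(b) Under Assumptions 1 and 2, the step size $\eta_t=D/(G\sqrt t)$ gives
$$R_T^{[s]}\le\tfrac32GD\sqrt T.$$
If the honest losses are $\mu$-strongly convex, the step size $\eta_t=1/(\mu t)$ gives
$$R_T^{[s]}\le\frac{G^2}{2\mu}(1+\log T).$$

The proof is in Appendix B. By Theorems 1 and 2, **condition (2) is necessary and sufficient for sublinear $s$-regret**.

The bounds in (b) are the usual attack-free ones and involve none of $n$, $b$, $k$ or $d$. Since (a) is an identity, any other first-order online method can replace gradient descent and keep its guarantees.

Noise destroys the exact linear relations that the rule tests. It does not change the threshold.

**Theorem 3.** Suppose Assumption 1 and (2) hold. Weaken Assumption 2 to
$$\mathbb E\big[\nabla f_t^j(w_t)\mid\mathcal G_t\big]=\sum_{i=1}^k\pi_i^j\nabla\ell_{t,i}(w_t),\qquad j\in\mathcal H,$$
where $\mathcal G_t$ contains the past, $w_t$, and the sources at step $t$. Then an algorithm using only gradient messages has
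$$\mathbb E\max\{R_T^{[s]},0\}=\mathcal O(T^{1-c}),$$
where $c>0$ depends only on $n$.

The proof is in Appendix C. The i.i.d. setting considered in [1] corresponds to a single source that does not vary with time.

## VI. Regret Bounds in Piecewise Stationary Environments

We now drop every relation among the honest participants and limit only how often the environment changes.

**Assumption 3 ($m$ epochs).** Time is divided into at most $m$ intervals. The losses of each honest participant are independent over time, with a distribution that depends only on the participant and the interval. The intervals and distributions are fixed in advance and unknown to the server.

**Theorem 4.** Under Assumptions 1 and 3, sublinear $s$-regret is possible if and only if
$$s\le n-(d+1)^mb.\tag{3}$$

(a) If (3) holds, an algorithm in which participants report their loss functions has
$$\mathbb E\max\{R_T^{[s]},0\}=\mathcal O\Big(mGD\big(bdT^2\log(nT)\big)^{1/3}\Big).$$
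If the losses are known to be constant within epochs, then $R_T^{[s]}\le8mbGD$ is achievable.

(b) If (3) fails, there is $c>0$, independent of $T$, with the following property. For every algorithm and all large $T$, some instance forces $R_T^{[s]}\ge cT$ with probability at least $c$. Its losses are constant within epochs and have the form $\frac\mu2\|w-x\|^2$.

The proof is in Appendix D. Taking $s=1$ gives the breakdown point $(d+1)^{-m}$.

The algorithm for (a) must cope with Byzantine participants who fake changes. It divides time into blocks of $\tau$ steps. Reports outside $\mathcal F$ are replaced by zero, and $\hat f_l^j$ denotes the average report of $j$ in block $l$. Write $\|f\|_{\rm osc}:=\max_{\mathcal W}f-\min_{\mathcal W}f$.

A participant who has not been removed raises an *alarm* at block $l\ge2$ if $\|\hat f_l^j-\hat f_{l-1}^j\|_{\rm osc}>2\epsilon$. Only its first $2(m-1)$ alarms count. A *burst* is a maximal run of consecutive blocks with alarms.

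The server starts with $P=\mathcal P_s$, $q=n-s$ and an arbitrary decision. To *reset* at block $l$, it applies Lemma 1(b) to the $\hat f_l^j$, adopts the resulting decision and weight set, and replaces $q$ by $\lfloor q/(d+1)\rfloor$. The decision changes only at resets.

The first reset is at the end of block 1. At the end of the first block after each burst, let $\mathcal C$ be the set of participants who raised alarms in that burst.

- If $|\mathcal C|\le b$, the server removes $\mathcal C$, imposes $p|_{\mathcal C}=0$ on $P$, and decreases $q$ by $|\mathcal C|$.
- If $|\mathcal C|>b$, the server resets.

## VII. Conclusions

The two adversaries of distributed online learning combine multiplicatively. Each adversarial source halves the tolerable Byzantine fraction. Without a source model, each change of the environment divides it by $d+1$. Both thresholds are exact, and past the first one no reweighting of the honest losses improves the order of the linear regret.

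Several questions remain. We do not claim that the rare state updates can be computed in polynomial time. The exponent in Theorem 3 is not explicit. Theorem 4(a) transmits whole functions, and we have not shown its rate to be optimal. The constant in Theorem 4(b) is far from optimized.

## Appendix A. Proof of Theorem 1

We use one supporting lemma, proved in Appendix E. It assigns losses to all $n$ participants.

**Lemma 2.** Let $\omega_1,\dots,\omega_M$ be independent uniform signs, and let $T\ge2M$. Let $u_i\in\mathbb R^n$ depend only on $\omega_1,\dots,\omega_{i-1}$, with $\|u_i\|_\infty\le\beta_i$ for constants $0<\beta_1\le\dots\le\beta_M$. Put $\Sigma=\sum_i\sqrt{\beta_i}$. Suppose $\mathcal W$ contains $o\pm\delta e$, where $\|e\|=1$ and $\delta>0$. For any $\gamma>0$ and $\mu\ge0$, there is an environment with losses
$$f_t^j(w)=\tfrac\mu2\|w-o\|^2+\gamma(c_t+a_t^j)\langle e,w-o\rangle,$$
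where $c_t\in\{\pm1\}$, $\|a_t\|_\infty\le1$ and $a_t\in\operatorname{span}\{u_1,\dots,u_M\}$, that has the following property. If all participants follow the protocol of any given algorithm, there are random $v\in\mathcal W$ and $Y\in\mathbb R$ with $\mathbb EY=0$ such that
$$r_T^j(v)\ge Y+\frac{\gamma\delta T}{4\Sigma^2}\sum_{i=1}^M\omega_iu_i^j-\frac\mu2\delta^2T\qquad\text{for all }j\in\mathcal N.\tag{4}$$

In each application, $\mathcal B$ is a function of $\omega$, and its members follow the protocol on their fictitious losses. A lower bound in expectation over $\omega$ then holds for some fixed $\omega$, and so for a Byzantine set fixed in advance. If fewer than $b$ participants are designated Byzantine, we add arbitrary others, which can only increase (1).

Participants with the same *row* $(u_1^j,\dots,u_M^j)$ have the same losses. Hence there are at most $k$ sources whenever the honest participants have at most $k$ distinct rows.

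**The doubling strategy.** Let $\mathcal J\subseteq\mathcal N$ with $|\mathcal J|\le2^Mb$. Give each $j\in\mathcal J$ an address $\chi^j\in\{\pm1\}^M$, using each address at most $b$ times. Set
$$u_i^j=-\chi_i^j\prod_{l<i}(1+\omega_l\chi_l^j)\quad(j\in\mathcal J),\qquad u_i^j=0\quad(j\notin\mathcal J).$$
The participants with address $\omega$ are Byzantine. For every other $j\in\mathcal J$, telescoping gives
$$\sum_i\omega_iu_i^j=1-\prod_i(1+\omega_i\chi_i^j)=1.$$
The row of such a participant is determined by the first position at which $\chi^j$ differs from $\omega$. So these participants have at most $M$ distinct rows.

**Parts (a) and (b).** Use the doubling strategy with $\mathcal J=\mathcal N$ and $M=\lceil\log_2(1/\alpha)\rceil\le k$. With $\beta_i=2^{i-1}$ we have $\Sigma^2\le6\cdot2^M\le12/\alpha$. By (4),
$$\mathbb ER_T^{[1]}\ge\frac{\gamma\alpha\delta T}{48}-\frac\mu2\delta^2T.$$
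For (a), take $\mu=0$, $\gamma=G/2$ and $\delta=D/2$. For (b), take $\gamma=\sigma/2$ and $\delta=\alpha\sigma/(96\mu)$. In (b), gradients differ between participants by at most $2\gamma=\sigma$. When $\mathcal W=\mathbb R^d$, the mean gradients at the best solution have norm at most $4\gamma=2\sigma$.

**Part (c).** Choose $n-s+1\le(2^k-1)b$ participants. Partition them into possibly empty sets $\mathcal J_1,\dots,\mathcal J_k$ with $|\mathcal J_l|\le2^{k-l}b$. Put $M=k$ and $\eta=1/(2^ks)$. For $l\le k-1$, as long as $\omega_1=\dots=\omega_{l-1}=1$, let
$$u_l=\mathbf 1_{\mathcal J_l}-2^{l-1}\eta\mathbf 1.$$

*Case 1: the first negative sign occurs at some $l\le k-1$.* The multiples of $\mathbf 1$ contribute exactly $\eta$ to each sum $\sum_i\omega_iu_i^j$. Use the remaining $k-l$ signs for the doubling strategy on $\mathcal J_l$. This cancels the contribution $-1$ of step $l$ for the honest members of $\mathcal J_l$. Every honest sum is then at least $\eta$. There are at most $(l-1)+(k-l)+1=k$ honest rows.

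*Case 2: $\omega_1=\dots=\omega_{k-1}=1$.* Set $u_k=0$ and make $\mathcal J_k$ Byzantine. There are at most $k$ honest rows. Any $s$ honest participants include a member of $\mathcal J_1\cup\dots\cup\mathcal J_{k-1}$, so their average sum is at least $1/s-2^{k-1}\eta\ge\eta$.

Applying (4) with $\beta_i=2^k$, $\mu=0$, $\gamma=G/2$ and $\delta=D/2$ gives (c). ∎

## Appendix B. Proof of Theorem 2

Write $\mathcal H'=\mathcal A\cap\mathcal H$ and $b'=|\mathcal A\cap\mathcal B|$. We maintain three invariants.

- **(I1)** $V|_{\mathcal H'}\subseteq\mathcal U|_{\mathcal H'}$, and $\kappa\ge2^\varrho(b+b')$, where $\varrho=\dim(\mathcal U|_{\mathcal H'}/V|_{\mathcal H'})$.
- **(I2)** Every nonzero $v\in V$ has more than $\kappa$ nonzero entries.
- **(I3)** $P$ is $(\kappa-b)$-resilient, its members vanish outside $\mathcal A$, and $\langle p,v\rangle$ is constant on $P$ for each $v\in V$.

Initially $\varrho\le k-1$, $n>\kappa$ and $n-s\ge\kappa-b$, so all three hold. Consider a new column $y$. The inclusion in (I1) persists because $y|_{\mathcal H}\in\mathcal U$. For the inequality in (I1) there are two cases.

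*Case 1: $y|_{\mathcal H'}\in V|_{\mathcal H'}$.* Some $v\in V$ differs from $y|_{\mathcal A}$ only on Byzantine coordinates. Thus $|\mathcal C|\le b'\le\kappa/2$, and the rule removes. Let $v'\in V$ agree with $y$ on $\mathcal A\setminus\mathcal C$. Then $v-v'$ has at most $2b'\le\kappa$ nonzero entries, so $v=v'$ by (I2). Minimality of $\mathcal C$ now gives $\mathcal C\subseteq\mathcal B$. Both $\kappa$ and $b'$ decrease by $|\mathcal C|$ and $\varrho$ is unchanged, which preserves (I1).

*Case 2: $y|_{\mathcal H'}\notin V|_{\mathcal H'}$.* Then $\varrho\ge1$. Whichever branch is taken, restriction induces a surjection from the old quotient in (I1) onto the new one. It sends the nonzero class of $y$ to zero, so $\varrho$ decreases by at least one. The new counter is at least $\lfloor\kappa/2\rfloor\ge2^{\varrho-1}(b+b')$, and $b'$ does not increase. This preserves (I1).

For (I2), removal deletes at most $|\mathcal C|$ nonzero entries from any vector. After a commitment, every vector $v+a\,y|_{\mathcal A}$ with $a\ne0$ has at least $|\mathcal C|>\kappa/2$ nonzero entries, by minimality of $\mathcal C$.

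For (I3), the new counter is at least $b$ by (I1). Removal reduces the resilience by at most $|\mathcal C|$. Commitment leaves resilience $\lfloor(\kappa-b)/2\rfloor\ge\lfloor\kappa/2\rfloor-b$ and makes $\langle p,y\rangle$ constant on $P$. So all invariants persist, and the rule is well defined.

Case 1 changes the state at most $b$ times, and Case 2 occurs at most $k-1$ times. At the end $\kappa-b\ge b'$, so some $p^*\in P$ vanishes on $\mathcal A\cap\mathcal B$, and hence on $\mathcal B$. After each column is processed, $y|_{\mathcal A}\in V$, so all current weights give the same output. Since $P$ only shrinks, that output is $\langle p^*,y\rangle$. This proves (a).

For (b), let $\mathcal U$ be spanned by the $k$ vectors $(\pi_i^j)_{j\in\mathcal H}$. They sum to $\mathbf 1$, and $\mathcal U$ contains the honest part of every column. By (a), $g_t$ is the gradient at $w_t$ of $\sum_{j\in\mathcal H}p_j^*f_t^j$ for every $t$. The stated bounds are the pathwise guarantees of projected online gradient descent on these losses [19, Theorems 3.1 and 3.3]. ∎

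## Appendix C. Proof of Theorem 3

For $\mathcal S\subseteq\mathcal N$, let $\operatorname{rk}_{\mathcal S}(y_1,\dots,y_i)$ be the dimension of the span of $\mathbf 1,y_1,\dots,y_i$ restricted to $\mathcal S$. The next lemma, proved in Appendix E, turns approximate low rank into exact low rank on all subsets at once.

**Lemma 3.** There are $C\ge1$ and $\gamma_0>0$, depending only on $n$, such that the following holds for $0<\gamma\le\gamma_0$. An online procedure maps any stream $y_1,y_2,\ldots\in[-1,1]^n$ to $\tilde y_1,\tilde y_2,\dots$ with $\|\tilde y_i-y_i\|_\infty\le\gamma$ and
$$\operatorname{rk}_{\mathcal S}(\tilde y_1,\dots,\tilde y_i)\le\operatorname{rk}_{\mathcal S}(y'_1,\dots,y'_i)$$
for all $i$, all $\mathcal S$, and all $y'_1,\dots,y'_i$ with $\max_l\|y'_l-y_l\|_\infty\le\gamma^C$.

Let $T$ be large, and put $\tau=\lceil T^{2/3}\rceil$ and $\gamma=T^{-1/(4C)}$. The server clips all messages to norm $G$. In each block of $\tau$ steps, it fixes some $p'$ in the current set $P$ and runs projected gradient descent afresh on the vectors $\sum_jp'_jz_t^j$.

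After the block it forms $d+1$ columns in $[-1,1]^n$:
$$y^0_j=\frac1{\tau GD}\sum_t\langle z_t^j,w_t\rangle,\qquad y^i_j=\frac1{\tau G}\sum_tz_t^j[i]\quad(1\le i\le d).$$
It rounds them by Lemma 3 and feeds them to consistent aggregation. If that rule ever becomes undefined, the server plays arbitrarily from then on.

Replacing each honest $z_t^j$ by its conditional mean gives columns whose honest parts lie in the space $\mathcal U$ of Appendix B. By Azuma's inequality, this replacement changes every honest entry by at most $\gamma^C=T^{-1/4}$, except with probability at most $2n(d+1)T\exp(-T^{1/6}/8)$. The regret never exceeds $GDT$, so the exceptional event contributes $o(1)$.

Outside that event, the rounded columns have $\operatorname{rk}_{\mathcal H}\le k$, and Theorem 2(a) supplies $p^*$. Consider a complete block whose columns cause no state change. By (I3), $\langle p^*-p',\tilde y^i\rangle=0$, so $|\langle p^*-p',y^i\rangle|\le2\gamma$. By convexity and the gradient descent bound for $p'$, the $p^*$-weighted regret of this block against any $w\in\mathcal W$ is at most
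$$\tau G\Big(D\langle p^*,y^0\rangle-\sum_{i=1}^dw[i]\langle p^*,y^i\rangle\Big)\le\tfrac32GD\sqrt\tau+2\gamma(1+\sqrt d)GD\tau.$$
There are at most $b+k$ other blocks, and each costs at most $GD\tau$. The total is
$$\mathcal O\Big(GD\big((b+k)T^{2/3}+\sqrt d\,T^{1-1/(4C)}\big)\Big).\qquad∎$$

## Appendix D. Proof of Theorem 4

### A. Upper bound

Put $\Lambda=\log(2nT^2(3T)^d)$ and $\epsilon=7GD\sqrt{\Lambda/\tau}$. We may assume $\tau\le T$, since (6) below is trivial otherwise.

**Concentration.** Take a $(D/T)$-net of $\mathcal W$ with at most $(3T)^d$ points. Apply Hoeffding's inequality to $f_t^j(w)-f_t^j(0)\in[-GD,GD]$ at each net point. By a union bound and Lipschitz continuity, with probability at least $1-1/T$,
$$\|\hat f_l^j-\mathbb E\hat f_l^j\|_{\rm osc}\le2GD\sqrt{2\Lambda/\tau}+4GD/T\le\epsilon\tag{5}$$
for all honest $j$ and all complete blocks $l$. We work on this event.

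An honest participant can exceed the alarm threshold at block $l$ only if a change point lies inside the union of blocks $l-1$ and $l$. Each change point accounts for at most two such indices, and they are consecutive. It follows that no honest alarm is suppressed and that at most $m-1$ bursts contain an honest alarm. Also, at most $2(m-1)(b+1)\le4(m-1)b$ blocks have alarms.

**Resilience.** Let $e$ be the number of removed Byzantine participants. Let $\nu\ge0$ be $m-1$ minus the number of processed bursts that contained an honest alarm. We claim that
$$q+e\ge(d+1)^\nu b.$$
This holds after the first reset by (3). A burst without honest alarms has $|\mathcal C|\le b$ and leaves $q+e$ unchanged. Any other burst lowers $\nu$ by one, and ends in one of two ways.

- After a removal, $q+e\ge(d+1)^\nu b-b\ge(d+1)^{\nu-1}b$.
- Before a reset, $q\ge(d+1)\big((d+1)^{\nu-1}b-e\big)$, so afterwards $q\ge(d+1)^{\nu-1}b-e$.

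This proves the claim. In particular $q\ge b-e\ge0$ throughout, so the algorithm is well defined and the final $P$ contains a vector $p^*$ that vanishes on $\mathcal B$. Outside the event (5), the server may play arbitrarily if $q$ becomes negative.

**Regret.** Call a complete block $l\ge2$ *calm* if neither $l-1$ nor $l$ has an alarm. At most $2+8(m-1)b\le8mb$ blocks are not calm.

In a calm block $l$, the decision comes from a reset at some block $l_0<l$, so it minimizes $\sum_jp_j^*\hat f_{l_0}^j$. Every burst between $l_0$ and $l$ has ended in a removal. Hence no $j$ with $p_j^*>0$ raised an alarm in $(l_0,l]$. For such $j$, consecutive expected block averages in this range differ by at most $4\epsilon$, and at most $2(m-1)$ of the differences are nonzero. By (5),
$$\|\hat f_l^j-\hat f_{l_0}^j\|_{\rm osc}\le8(m-1)\epsilon+2\epsilon\le8m\epsilon.$$
So the $p^*$-weighted regret of a calm block is at most $8m\epsilon\tau$, and
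$$R_T^{[s]}\le8mbGD\tau+8m\epsilon T.\tag{6}$$

Choosing $\tau=\lceil(\Lambda T^2/b^2)^{1/3}\rceil$ gives the first bound when $b\le T$, and that bound is trivial when $b>T$. Failure of (5) adds at most $GD$ in expectation. For losses that are constant within epochs, take $\tau=1$ and $\epsilon=0$.

### B. Lower bound

After rescaling, assume that $\mathcal W$ contains the unit ball. We use losses $\frac12\|w-x\|^2$ with *targets* $x$ in that ball. A constant multiple of these losses lies in $\mathcal F$. Projecting the decisions onto the ball does not increase any loss, so it suffices to bound the regret of the projected decisions. All $n$ participants receive losses and follow the protocol.

Choose a set $\mathcal A_0$ of size $n-s+1\le(d+1)^mb$, and put $\eta=1/(2ms)$. Epoch $i$ lasts $\lambda\tau_i$ steps, where the integers $\tau_i$ are chosen below independently of $T$ and of the algorithm. Here $t_i=\tau_1+\dots+\tau_i$ and $\lambda=\lfloor T/t_m\rfloor$.

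Let $\rho_i^j(v)$ be the regret of $j$ against $v$ over the first $i$ epochs, divided by $\lambda$. On the ball of radius 2, this function is $3t_i$-Lipschitz and at least $-5t_i$.

We first let the environment adapt between epochs. It constructs nested sets $\mathcal A_i$ and points $v_i$ such that
$$|\mathcal A_i|\le(d+1)^{m-i}b,\qquad\|v_i\|\le i/m,\qquad\rho_i^j(v_i)\ge\mathbb 1[j\in\mathcal A_0]-i\eta\quad(j\notin\mathcal A_i).\tag{7}$$
For $i=0$, take $v_0=0$ and $t_0=0$.

**The next epoch.** Given (7), put $K=md(5t_i+1)$. Choose $\tau_{i+1}$ so large that $\delta:=K/\tau_{i+1}$ satisfies $\delta\le1$ and $(3t_i+K/2)\delta\le\eta/2$.

Let $a_0,\dots,a_d$ be the unit vertices of a regular simplex centered at the origin. Then $\langle a_l,a_{l'}\rangle=-1/d$ for $l\ne l'$, and $\max_l\langle y,a_l\rangle\ge\|y\|/d$ for every $y$. Split $\mathcal A_i$ into $d+1$ groups of size at most $(d+1)^{m-i-1}b$. In epoch $i+1$, group $l$ has target $v_i+a_l/m$, and everyone else has target $v_i$.

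Let $\bar w$ be the average decision in this epoch and let $y=\bar w-v_i$. Choose $l^*$ to maximize $\langle y,a_l\rangle$. Let $\mathcal A_{i+1}$ be group $l^*$, and put $v=\bar w-\delta a_{l^*}$. By Jensen's inequality, for a participant with target $x$, the epoch adds to $\rho^j(v)$ at least
$$K\langle\bar w-x,a_{l^*}\rangle-K\delta/2.$$
For $j\notin\mathcal A_i$, using $K/d\ge3t_i$,
$$\rho_{i+1}^j(v)\ge\rho_i^j(v_i)-3t_i(\|y\|+\delta)+\frac{K\|y\|}d-\frac{K\delta}2\ge\rho_i^j(v_i)-\frac\eta2.$$
For $j\in\mathcal A_i\setminus\mathcal A_{i+1}$,
$$\rho_{i+1}^j(v)\ge-5t_i+\frac K{md}-\frac{K\delta}2\ge1-\frac\eta2.$$

Project $v$ onto the ball of radius $(i+1)/m$. This ball contains all targets used so far, so no regret decreases. Let $v_{i+1}$ be the nearest point in a fixed finite $\eta/(6t_{i+1})$-net of that ball. Rounding costs at most $\eta/2$, so (7) holds for $i+1$.

**Conclusion.** Let $\mathcal B$ contain $\mathcal A_m$, and extend the last epoch over the fewer than $t_m$ remaining steps. Any $s$ honest participants include a member of $\mathcal A_0$. By (7), their values $\rho_m^j(v_m)$ sum to at least $1-sm\eta=1/2$. Therefore
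$$R_T^{[s]}\ge\frac\lambda{2s}-2t_m.$$

It remains to remove the adaptivity. The sequence $(\mathcal A_i,v_i)_{i\le m}$ takes at most $Q$ values, where $Q$ is independent of $T$. One value has probability at least $1/Q$ over the algorithm's randomness. Fix the corresponding losses and Byzantine set in advance. For each random seed that produced this value, the run is unchanged. So the bound holds on this fixed instance with probability at least $1/Q$. ∎

## Appendix E. Proofs of Supporting Lemmas

### A. Proof of Lemma 1

Let $g_1,\dots,g_n\in\mathbb R^r$ and $q'=\lfloor q/(r+1)\rfloor$. For $|\mathcal E|\le q'$, define the compact convex set
$$\Gamma_{\mathcal E}=\Big\{\sum_jp_jg_j:\ p\in P,\ p|_{\mathcal E}=0\Big\}.$$
Any $r+1$ of these sets intersect, because the union of their index sets has at most $q$ elements. By Helly's theorem, $\Gamma=\bigcap_{\mathcal E}\Gamma_{\mathcal E}$ is nonempty. With $r=1$, any $\hat y\in\Gamma$ proves (a).

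For (b), take $r=d$ and $g_j=\nabla F^j(w)$. The resulting map $\Gamma(w)$ has nonempty compact convex values in the ball of radius $G$. Its graph is closed, because $P$ is compact and the gradients are continuous. Apply Kakutani's theorem to
$$(w,g)\mapsto\Big(\arg\min_{v\in\mathcal W}\langle g,v\rangle\Big)\times\Gamma(w).$$
This gives $w\in\mathcal W$ and $g\in\Gamma(w)$ with $\langle g,v-w\rangle\ge0$ for all $v\in\mathcal W$.

Thus, for each $\mathcal E$, some $p\in P$ vanishing on $\mathcal E$ makes $w$ a minimizer of $\sum_jp_jF^j$. The set of all $p\in P$ for which $w$ is a minimizer is compact and convex, since the first-order conditions are linear inequalities in $p$. ∎

### B. Proof of Lemma 2

Put
$$\lambda=\frac{\delta T}{4\Sigma^2},\qquad\epsilon_i=\frac{\delta\sqrt{\beta_i}}\Sigma,\qquad A_i=\frac{\lambda u_i}{\epsilon_i},\qquad\theta_i=\theta_{i-1}-\omega_i\epsilon_i,$$
with $A_0=0$ and $\theta_0=0$. Since $T\ge2M$, time can be divided into $M$ stages with integer lengths $T_i\ge T\sqrt{\beta_i}/(2\Sigma)$.

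Write $x_t=\langle e,w_t-o\rangle$. During stage $i$, set
$$a_t=\frac{A_i-A_{i-1}}{T_i},\qquad c_t=\operatorname{sign}(x_t-\theta_{i-1}),$$
with $\operatorname{sign}(0)=1$. Both $\|A_i\|_\infty$ and $\|A_{i-1}\|_\infty$ are at most $T\sqrt{\beta_i}/(4\Sigma)$, so $\|a_t\|_\infty\le1$. Consequently,
$$(c_t+a_t^j)(x_t-\theta_{i-1})\ge0\qquad\text{for every }j.\tag{8}$$

Let $C_i$ be the sum of $c_t$ over stages $1,\dots,i$. The corresponding sum of $a_t$ is $A_i$. For $t$ in stage $i$,
$$x_t-\theta_M=(x_t-\theta_{i-1})+\sum_{l\ge i}\omega_l\epsilon_l.$$
Multiplying by $c_t+a_t^j$, summing over $t$ and using (8) gives
$$\sum_t(c_t+a_t^j)(x_t-\theta_M)\ge\sum_l\omega_l\epsilon_l(C_l+A_l^j)=\sum_l\omega_l\epsilon_lC_l+\lambda\sum_l\omega_lu_l^j.$$

The run up to the end of stage $l$ does not depend on $\omega_l$. Hence $Y=\gamma\sum_l\omega_l\epsilon_lC_l$ has mean zero. Since $|\theta_M|\le\delta$, the point $v=o+\theta_Me$ lies in $\mathcal W$, and the quadratic terms contribute at least $-\frac\mu2\delta^2T$. This proves (4). ∎

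### C. Proof of Lemma 3

All norms here are sup norms. We first treat streams of length at most $n$, with some tolerance $\epsilon>0$ in place of $\gamma^C$.

**A positive tolerance.** Let $\mathbf x$ be a tuple of at most $n$ vectors in $[-1,1]^n$. Rank is lower semicontinuous. So there is $e_0(\mathbf x)\in(0,\gamma]$ such that no perturbation of size at most $e_0(\mathbf x)$ decreases any $\operatorname{rk}_{\mathcal S}(\mathbf x)$.

Define $e(\mathbf x)$ by backward induction on the length. For length $n$, put $e=e_0$. For shorter $\mathbf x$, the open balls with centers $x\in[-1,1]^n$ and radii $e(\mathbf x,x)/2$ cover the cube. Choose a finite subcover with center set $X(\mathbf x)$, and put
$$e(\mathbf x)=\min\Big\{e_0(\mathbf x),\ \min_{x\in X(\mathbf x)}e(\mathbf x,x)\Big\}>0.$$

Round $y_i$ to a center in $X(\tilde y_1,\dots,\tilde y_{i-1})$ whose ball contains it. By construction,
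$$e(\emptyset)\le e(\tilde y_1)\le\dots\le e(\tilde y_1,\dots,\tilde y_i)\le e_0(\tilde y_1,\dots,\tilde y_i).$$
Take $\epsilon=e(\emptyset)/2$. If $\|y'_l-y_l\|\le\epsilon$ for all $l\le i$, then $\|y'_l-\tilde y_l\|\le e_0(\tilde y_1,\dots,\tilde y_i)$ for all $l\le i$. This gives the rank inequality.

**A polynomial tolerance.** The existence of such a procedure for a pair $(\gamma,\epsilon)$ is a first-order statement over the reals, with quantifier prefix $\forall y_1\exists\tilde y_1\cdots\forall y_n\exists\tilde y_n\forall y'_1\cdots\forall y'_n$. By the Tarski–Seidenberg theorem, the valid pairs form a semialgebraic set. So the supremum $\epsilon^*(\gamma)$ of the valid $\epsilon\le1$ is a positive semialgebraic function.

A semialgebraic function of one variable grows at most polynomially at infinity [20, Section 2.6]. Applying this to $x\mapsto1/\epsilon^*(1/x)$ gives $\epsilon^*(\gamma)>\gamma^C$ for some $C\ge1$ and all small $\gamma$. Validity is preserved when $\epsilon$ decreases, so $\epsilon=\gamma^C$ is valid.

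**Arbitrary length.** If $y_i$ is within $\gamma$ of the span of $\mathbf 1$ and the earlier outputs, output a point of that span within $\gamma$ of $y_i$. This changes no rank. Otherwise, pass $y_i$ to the procedure above. Its output then lies outside the span, so this happens at most $n$ times. The rank of all outputs equals the rank of the passed outputs. That is at most the rank of the corresponding $y'_l$, and hence at most the rank of all the $y'_l$. ∎
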